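# How many variables does a sharp oracle inequality cost? Kullback–Leibler aggregation in generalized linear models under a size budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregate that competes with the best $p_0$-sparse model, with leading constant one, is not itself $p_0$-sparse. We ask how the remainder in such an inequality depends on the number $s$ of variables that the aggregate may use on average. For Gaussian responses and $p/p_0\to\infty$, the minimax Kullback–Leibler excess risk on the worst design is asymptotically $p_0\log(p/p_0)/\varphi(s/p_0)$, where $\varphi$ interpolates $1-1/N$ linearly between integers $N$. For every generalized linear model with a compact parameter interval, the same expression gives the rate. As $s/p_0\to1$, the exact asymptotic value is $2(U/L)p_0^2\log(p/p_0)/(s-p_0)$, where $U/L$ is the ratio of the largest to the smallest variance. These bounds are attained by averaging a few draws from randomly perturbed exponential weights. If the budget must hold almost surely, or the inequality must hold with high probability, then $2p_0$ variables are necessary.

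## 1. Introduction

Aggregation seeks an estimator that predicts almost as well as the best member of a given class, without assuming that the class contains the truth. Its basic problems and optimal rates go back to Nemirovski (2000), Tsybakov (2003) and Bunea et al. (2007). For Gaussian regression, exponential weighted aggregation (EWA) gives oracle inequalities with leading constant one (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008; Rigollet and Tsybakov, 2011).

Rigollet (2012) carried the subject over to generalized linear models (GLMs), with the Kullback–Leibler (KL) divergence $\mathcal K$ as the loss. In the sparse version of his problem, the responses have natural parameter $\theta^0\in\mathbb R^n$, the design is $X\in\mathbb R^{n\times p}$, and one wants

$$\mathbb E\,\mathcal K(\theta^0\|X\hat\beta)\le C\min_{\|\beta\|_0\le p_0}\mathcal K(\theta^0\|X\beta)+\Delta. \tag{1.1}$$

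Abramovich and Grinshtein (2016) obtained $C=4/3$ by model selection, with $\Delta$ of order $p_0\log(ep/p_0)$. They conjectured that $C=1$ calls for model averaging. Mai (2025) took up this conjecture by studying the risk of a single draw from exponential weights with a Student prior. Such a draw has $p$ nonzero coordinates, so it gives up the sparsity that motivated the comparison.

This suggests a quantitative form of the conjecture. *If $\hat\beta$ may be random, as a posterior draw is, but may use only $s$ variables on average, what is the smallest $\Delta$ for which (1.1) holds with $C=1$?*

The closest earlier work concerns a finite dictionary. Selecting one element is suboptimal (see Rigollet and Tsybakov, 2012). Gaïffas and Lecué (2011) asked how many elements an optimal aggregate needs and showed that the answer is two. The star algorithm of Audibert (2007) also uses two, and greedy Q-aggregation (Dai et al., 2012) reaches the optimal rate with any number $N\ge2$. These results hold up to constants, so they do not distinguish two elements from three. They also do not treat budgets just above the size of the oracle. Extra variables are studied in sparse optimization as well, where the obstacle is computational (Lin et al., 2026). Here it is statistical.

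We find that the budget multiplies the usual remainder by $1/\varphi(s/p_0)$. This factor equals $2p_0/(s-p_0)$ for $p_0<s\le2p_0$, and $N/(N-1)$ for $s=Np_0$. The constant is asymptotically exact for Gaussian responses at every budget. With an additional factor $U/L$, it is exact for every GLM on a compact parameter interval when $s/p_0\to1$. The upper bounds do not involve $n$, $\|X\|$ or the size of the coefficients.

Section 2 describes the problem and the procedure. Section 3 states the results, and Section 4 proves them.

## 2. Setup and notation

### 2.1. Setup

The design $X$ is fixed. The responses $Y_1,\dots,Y_n$ are independent, with densities

$$\exp\Big\{\frac{y\theta_i^0-b(\theta_i^0)}{a}+c(y,a)\Big\},\qquad \theta^0_i\in\Theta .$$

Here $\Theta$ is a closed interval of positive length in the interior of the natural parameter space. The scale $a$ is known, and after dividing $Y$ and $b$ by it we take $a=1$. No relation between $\theta^0$ and $X$ is assumed. Write

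$$L=\inf_\Theta b'',\qquad U=\sup_\Theta b'',\qquad \mu=\mathbb EY,\qquad \xi=Y-\mu .$$

With $\ell_y(\theta)=\langle y,\theta\rangle-\sum_i b(\theta_i)$, we have $\mathcal K(\theta^0\|\theta)=\ell_\mu(\theta^0)-\ell_\mu(\theta)$. The norm $\|\cdot\|$ is Euclidean. Throughout, $1\le p_0<p$ and $M=\binom p{p_0}$, so that $\log M\le p_0\log(ep/p_0)$.

### 2.2. Kullback–Leibler excess risk

Let $\mathcal B=\{\beta:X\beta\in\Theta^n\}$ and $\mathcal B(p_0)=\{\beta\in\mathcal B:\|\beta\|_0\le p_0\}$. We consider designs for which $\mathcal B(p_0)$ is nonempty. The excess loss is

$$\mathcal E(\beta)=\mathcal K(\theta^0\|X\beta)-\min_{\beta'\in\mathcal B(p_0)}\mathcal K(\theta^0\|X\beta').$$

We denote a minimizer by $\beta^*$ and put $\theta^*=X\beta^*$.

An *aggregate* is a possibly randomized estimator with values in $\mathcal B$. It has *mean size at most $s$* if $\mathbb E\|\hat\beta\|_0\le s$ for all $\theta^0$. Our object of study is

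$$\mathcal R(s)=\sup_{n,\,X}\ \inf_{\hat\beta\text{ of mean size}\le s}\ \sup_{\theta^0\in\Theta^n}\mathbb E\,\mathcal E(\hat\beta).$$

We write $\mathcal R_{\rm hard}(s)$ for the same quantity under the constraint $\|\hat\beta\|_0\le s$ almost surely. Clearly $\mathcal R_{\rm hard}\ge\mathcal R$.

Define $\varphi(N)=1-1/N$ for integers $N\ge1$ and $\varphi(0)=-1/2$, and interpolate linearly. Then $\varphi$ is increasing and concave, and $\varphi(x)=(x-1)/2$ on $[0,2]$. For $s>p_0$, set $\varphi_s=\varphi(s/p_0)\in(0,1)$.

### 2.3. A sparse EWA approach

Given a prior $\pi$ on $\mathcal B$ and a power $\eta>0$, proceed as follows.

1. Draw independently $t$ uniform on $[0,1]$, a vector $Z\sim\mathcal N(0,I_n)$, and an integer $N\in\{\lfloor s/p_0\rfloor,\lceil s/p_0\rceil\}$ with mean $s/p_0$.
2. Form the weights
$$\hat\rho_t(d\beta)\propto\exp\Big\{\eta\Big[t\,\ell_Y(X\beta)+\sqrt{Ut(1-t)}\,\langle Z,X\beta\rangle\Big]\Big\}\,\pi(d\beta). \tag{2.1}$$
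3. Return the average $\hat\beta$ of $N$ independent draws from $\hat\rho_t$.

Note that $\mathbb E(1-1/N)=\varphi_s$. If $\pi$ is supported on $\mathcal B(p_0)$, then $\hat\beta$ has mean size at most $s$, and it never uses more than $\lceil s/p_0\rceil p_0$ variables.

For Gaussian responses, $tY+\sqrt{Ut(1-t)}Z$ is distributed as the sufficient statistic of a fraction $t$ of the data. Thus (2.1) is a continuous-time form of the progressive mixture (Yang, 2000; Catoni, 2004). Step 3 is Maurey's sampling method (Pisier, 1981).

For $|S|=p_0$, let $C_S=\{X\beta:\operatorname{supp}\beta\subseteq S\}\cap\Theta^n$, and discard the sets $S$ for which $C_S$ is empty. We identify $\theta\in C_S$ with its minimum-norm preimage supported on $S$. When $\Theta$ is compact, we use a localized prior in the spirit of Catoni (2007):

$$\pi_Y=\text{the uniform mixture of the laws }q_S,\qquad q_S(d\theta)\propto e^{\eta\ell_Y(\theta)}\mathbf 1_{C_S}(\theta)\,d\theta. \tag{2.2}$$

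Here $d\theta$ is Lebesgue measure on the affine hull of $C_S$, or a unit mass if $C_S$ is a point.

## 3. Main results

### 3.1. Assumptions

**Assumption 1.** $0<L\le U<\infty$.

**Assumption 2.** The interval $\Theta$ is compact and the family is nondegenerate.

Assumption 2 implies Assumption 1. It covers, for instance, logistic, Poisson and gamma regression with natural parameters in a compact interval. Gaussian responses satisfy Assumption 1 on any interval.

### 3.2. Bounds in expectation

We start with the upper bound.

**Theorem 1.** *Under Assumption 2, there are constants $C_0,C$, depending only on the family and $\Theta$, with the following property. For $s>p_0$, run the procedure of Section 2.3 with the prior (2.2) and $1/\eta=U/(L\varphi_s)+C_0$. Then, for every design and every $\theta^0\in\Theta^n$,*

$$\mathbb E\,\mathcal E(\hat\beta)\le\frac UL\,\frac{\log M}{\varphi_s}+C\Big(\log M+\frac{p_0}{\varphi_s}\Big).$$

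No aggregate can improve on the first term.

**Theorem 2.** *Under Assumption 1, for every $\delta>0$ there is $m_0$, depending only on $\delta$, such that for all $p\ge m_0p_0$ and all $s>p_0$,*

$$\mathcal R(s)\ge(1-\delta)\,\frac UL\,\frac{p_0\log(p/p_0)}{\varphi_s}.$$

The two theorems give the following at once.

**Corollary 1.** *Under Assumption 2, let $p/p_0\to\infty$. Then $\mathcal R(s)\asymp p_0\log(p/p_0)/\varphi_s$, uniformly in $s>p_0$. If also $s/p_0\to1$, at any speed, then*

$$\mathcal R(s)\sim\frac{2U}{L}\,\frac{p_0^2\log(p/p_0)}{s-p_0}.$$

**Remark 1.** The usual rate $p_0\log(p/p_0)$ is therefore attainable exactly when $s-p_0$ is at least a fixed fraction of $p_0$. One extra variable on average already permits leading constant one, but the remainder is then of order $p_0^2\log(p/p_0)$.

**Remark 2.** The upper bound of Abramovich and Grinshtein (2016) contains the variance ratio, while their lower bound, proved for well-specified models, contains its reciprocal. Theorem 2 shows that under misspecification every aggregate pays the factor $U/L$, even when $s=p$.

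**Remark 3.** An upper bound on $b''$ alone is not enough. Take logistic regression with $\Theta=\mathbb R$, a single predictor $X=(1,\dots,1,2n)^\top$, and the oracle over all $\beta\in\mathbb R$. An estimator with risk $o(n)$ at $\theta^0=X$ satisfies $\mathbb P(\hat\beta\ge\frac12,\,Y_n=1)\to1$ there. Under $\theta^0=(1,\dots,1,0)^\top$, this event has probability at least $\frac12-o(1)$, and on it the loss is at least $n/2-\log2$. The loss of $\beta=0$ is at most $n/8$, so the excess risk is at least $n/8-o(n)$.

In both cases the oracle coefficient lies in $[0,1]$. Hence the $O(\log n)$ bound stated in Theorem 1 of Mai (2025), which assumes only $b''\le U$, fails in this example for every estimator. Hazan et al. (2014) give related obstructions under random design.

### 3.3. Bounds in high probability

For $s<2p_0$, our procedure returns sometimes one draw and sometimes the average of two. What it gains in the second case pays for what it loses in the first. The next theorem shows that this compensation cannot be avoided.

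**Theorem 3.** *Let Assumption 1 hold, and let $p_0\le s<2p_0\le p$.*

*(a) $\mathcal R_{\rm hard}(s)=\infty$.*

*(b) Let $\varepsilon<(2p_0-s)/(4p_0)$ and $T>0$. There is a design on which every aggregate of mean size at most $s$ satisfies $\mathbb P(\mathcal E(\hat\beta)\ge T)\ge\varepsilon$ for some $\theta^0\in\Theta^n$.*

Under Assumption 2, Theorem 1 gives $\mathcal R_{\rm hard}(2p_0)=O(p_0\log(ep/p_0))$, so the threshold in (a) is exact. For the converse to (b), we adapt the star algorithm of Audibert (2007). Let $\tilde\beta$ maximize the likelihood over $\mathcal B(p_0)$. Let $\check\beta$ maximize it over those $\beta\in\mathcal B$ with at most $p_0$ nonzero entries outside $\operatorname{supp}\tilde\beta$.

**Proposition 1.** *Suppose that $L>0$ and that $b''\le\bar U$ on all of $\mathbb R$. Then $\|\check\beta\|_0\le2p_0$ and, with probability at least $1-\varepsilon$,*

$$\mathcal E(\check\beta)\le\frac{18\bar U}{L}\big[2\log M+2p_0+\log(1/\varepsilon)\big].$$

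**Remark 4.** This gives the conjecture of Abramovich and Grinshtein a precise form. An estimator confined to models with fewer than $2p_0$ variables cannot have leading constant one with a design-free remainder. A single fitted model with $2p_0$ variables can.

### 3.4. Example: Gaussian responses

For Gaussian responses with variance $\sigma^2$, we have $U=L$ and $\mathcal K(\theta^0\|\theta)=\|\theta-\theta^0\|^2/(2\sigma^2)$. In this case the risk of the procedure can be computed exactly.

**Theorem 4.** *Let the responses be Gaussian, with $\Theta$ any closed interval, and let $s>p_0$.*

*(a) For a fixed, compactly supported prior $\pi$ on $\mathcal B$ and $\eta=\varphi_s$, the procedure of Section 2.3 satisfies*

$$\mathbb E\,\mathcal K(\theta^0\|X\hat\beta)=-\frac1\eta\,\mathbb E\log\int e^{\eta[\ell_Y(X\beta)-\ell_Y(\theta^0)]}\,\pi(d\beta)\le\inf_\rho\Big\{\int\mathcal K(\theta^0\|X\beta)\,\rho(d\beta)+\frac{\mathcal K(\rho\|\pi)}{\varphi_s}\Big\}.$$

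*(b) For every design there is an aggregate of mean size at most $s$, with $\|\hat\beta\|_0\le\lceil s/p_0\rceil p_0$, such that for all $\theta^0\in\Theta^n$,*

$$\mathbb E\,\mathcal E(\hat\beta)\le\Big(\sqrt{\log M/\varphi_s}+\sqrt{p_0/2}\Big)^2.$$

Together with Theorem 2, this determines the whole trade-off.

**Corollary 2.** *For Gaussian responses, as $p/p_0\to\infty$,*

$$\mathcal R(s)\sim\frac{p_0\log(p/p_0)}{\varphi(s/p_0)},\qquad \mathcal R_{\rm hard}(Np_0)\sim\frac N{N-1}\,p_0\log(p/p_0),$$

*uniformly in $s>p_0$ and in integers $N\ge2$.*

The benchmark $p_0\log(p/p_0)$ is the minimax KL risk for estimating a sparse normal mean (Donoho et al., 1992). Mean budgets of $1.1p_0$, $1.5p_0$, $2p_0$ and $3p_0$ cost respectively $20$, $4$, $2$ and $3/2$ times this benchmark.

**Remark 5.** Part (a) pairs $N$ draws with the likelihood power $1-1/N$. For a dictionary of $m$ vectors, it gives the squared-error remainder $2\sigma^2\frac N{N-1}\log m$. Two draws thus match the bound $4\sigma^2\log m$ known for the full exponentially weighted mean (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008). The limiting case $N=\infty$ of the identity is the mismatched estimation formula of Verdú (2010).

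Two constants remain undetermined: that of $\mathcal R(s)$ for a non-Gaussian family at a fixed ratio $s/p_0$, and that of $\mathcal R_{\rm hard}(s)$ between multiples of $p_0$.

## 4. Proofs

### 4.1. An interpolation formula

Write $\mathbb E_t$ for the average over $\theta=X\beta$ under $\hat\rho_t$. Put $\bar\theta_t=\mathbb E_t\theta$ and $V_t=\mathbb E_t\|\theta-\bar\theta_t\|^2$.

**Lemma 1.** *Let Assumption 1 hold. Let the prior $\pi$, which may depend on $Y$, keep $X\beta$ in a fixed compact subset of $\Theta^n$. Put*

$$G=-\frac1\eta\,\mathbb E\log\int e^{\eta[\ell_Y(X\beta)-\ell_Y(\theta^0)]}\,\pi(d\beta).$$

*Then*

$$\mathbb E\,\mathcal K(\theta^0\|X\hat\beta)\le G+\int_0^1\mathbb E\Big[\langle\xi,\bar\theta_t\rangle-\eta UtV_t+\frac{\eta U-L\varphi_s}2V_t\Big]dt, \tag{4.1}$$

*with equality for Gaussian responses.*

*Proof.* Let $F(t)$ be $1/\eta$ times the expected logarithm of the normalizing constant in (2.1). It is continuous on $[0,1]$, with $F(0)=0$ and $F(1)=\ell_\mu(\theta^0)-G$. Compactness justifies differentiation under the expectation on $(0,1)$.

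Gaussian integration by parts gives $\mathbb E\langle Z,\bar\theta_t\rangle=\eta\sqrt{Ut(1-t)}\,\mathbb EV_t$. Also $\ell_Y(\theta)=\ell_\mu(\theta^0)-\mathcal K(\theta^0\|\theta)+\langle\xi,\theta\rangle$. Therefore

$$F'(t)=\ell_\mu(\theta^0)+\mathbb E\Big[-\mathbb E_t\mathcal K(\theta^0\|\theta)+\langle\xi,\bar\theta_t\rangle+\eta U\big(\tfrac12-t\big)V_t\Big]. \tag{4.2}$$

The function $\mathcal K(\theta^0\|\cdot)$ is $L$-strongly convex on $\Theta^n$. For the draws $\theta^{(1)},\dots,\theta^{(N)}$, this gives

$$\mathcal K(\theta^0\|X\hat\beta)\le\frac1N\sum_l\mathcal K(\theta^0\|\theta^{(l)})-\frac L{2N}\sum_l\|\theta^{(l)}-X\hat\beta\|^2,$$

with equality in the Gaussian case. Given $(Y,Z,t)$, the right side has mean $\mathbb E_t\mathcal K(\theta^0\|\theta)-L\varphi_sV_t/2$. Integrating (4.2) over $[0,1]$ completes the proof. ∎

### 4.2. Proof of Theorem 1

Let $P_S$ be the orthogonal projector onto the span of the columns in $S$, and let $D$ be the length of $\Theta$. Constants $C,C_1$ depend only on the family and $\Theta$.

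We use three standard facts about a law proportional to $e^{-g}$ on $C_S$, where $g$ is smooth and $\kappa$-strongly convex, with minimizer $\theta_g$ over $C_S$:

$$\mathbb Eg\le g(\theta_g)+p_0,\qquad\mathbb E\|\theta-\theta_g\|^2\le\frac{2p_0}\kappa,\qquad\operatorname{Var}(\theta_i)\le\frac{(P_S)_{ii}}\kappa. \tag{4.3}$$

For the first, translate so that $\theta_g=0$ and $g(0)=0$, and put $g=\infty$ outside $C_S$. For $c\ge1$, convexity gives $cg(\theta/c)\le g(\theta)$, hence $\int e^{-cg}\ge c^{-p_0}\int e^{-g}$. Now differentiate at $c=1$. The second follows from the first because $g(\theta)-g(\theta_g)\ge\kappa\|\theta-\theta_g\|^2/2$. The third is the variance inequality of Brascamp and Lieb (1976), applied to a linear function.

**Step 1: the term $G$.** Keep only one component $q_S$ of $\pi_Y$, with $\theta^*\in C_S$. Jensen's inequality and (4.3) give

$$\int e^{\eta\ell_Y}\,d\pi_Y\ge M^{-1}e^{\eta\ell_Y(\theta^*)-p_0}.$$

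Hence

$$G\le\mathcal K(\theta^0\|\theta^*)+(\log M+p_0)/\eta. \tag{4.4}$$

**Step 2: an approximate integration by parts.** Regard $\hat\rho_t$ as a law of the pair $(S,\theta)$, and let $m_S$ be the mean of $q_S$. Fix $i$, $t$, $Z$ and all $Y_j$ with $j\ne i$. Treat $y=Y_i$ as a real variable, and denote derivatives in $y$ by primes. Define

$$x=\theta_i-m_{S,i},\qquad k_S=\frac{(P_S)_{ii}}{\eta L},\qquad v=\operatorname{Var}_t(\theta_i),\qquad W=\mathbb E_t(x^2+k_S).$$

The variance of $\theta_i$ under $q_S$ is at most $D^2$, and by (4.3) it is at most $k_S$. Thus

$$0\le m_{S,i}'=\eta\operatorname{Var}_{q_S}(\theta_i)\le\eta D\sqrt{k_S}.$$

Up to a term that does not depend on $(S,\theta)$, the log-density of $\hat\rho_t$ has derivative $\eta(t\theta_i+x)$. Its oscillation over $(S,\theta)$ is at most $3\eta D$. It follows that

$$|v'|\le3\eta Dv,\qquad|W'|\le3\eta DW+2\eta D\,\mathbb E_t\big(|x|\sqrt{k_S}\big)\le4\eta DW,$$

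and that

$$\bar\theta_{t,i}'=\eta tv+\eta\operatorname{Cov}_t(\theta_i,x)\le(\eta t+\eta^2)v+W/4=:H.$$

Put $c=4\eta D$. Since $|H'|\le cH$, we have

$$H(\mu_i)e^{-c|y-\mu_i|}\le H(y)\le H(\mu_i)e^{c|y-\mu_i|}.$$

Take expectations over $Y_i$ only. As $\mathbb E\xi_i=0$,

$$\mathbb E[\xi_i\bar\theta_{t,i}(Y_i)]=\mathbb E\big[\xi_i\{\bar\theta_{t,i}(Y_i)-\bar\theta_{t,i}(\mu_i)\}\big]\le H(\mu_i)\,\mathbb E[\xi_i^2e^{c|\xi_i|}]\le\frac{\mathbb E[\xi_i^2e^{c|\xi_i|}]}{\mathbb E[e^{-c|\xi_i|}]}\,\mathbb EH(Y_i).$$

Because $\Theta$ is a compact subset of the interior of the natural parameter space, some exponential moment of $|\xi_i|$ is bounded uniformly over $\Theta$. So there is $\eta_0\in(0,1]$ such that the last ratio is at most $U+C\eta$ for $\eta\le\eta_0$. Sum over $i$ and use $\operatorname{tr}P_S\le p_0$:

$$\mathbb E\langle\xi,\bar\theta_t\rangle\le(\eta Ut+C_1\eta^2)\,\mathbb EV_t+C\Big(\mathbb E\,\mathbb E_t\|\theta-m_S\|^2+\frac{p_0}\eta\Big). \tag{4.5}$$

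**Step 3: the spread within a model.** Put $\zeta=\sqrt{Ut(1-t)}Z$. Given $S$, the law $\hat\rho_t$ is proportional to $\exp\{\eta[(1+t)\ell_Y(\theta)+\langle\zeta,\theta\rangle]\}$ on $C_S$. Let $\theta_S^+$ be its mode and $\theta_S$ the mode of $q_S$. Adding the two optimality inequalities gives

$$(1+t)L\|\theta_S^+-\theta_S\|^2\le\langle\zeta,\theta_S^+-\theta_S\rangle,$$

so $\|\theta_S^+-\theta_S\|\le\|P_S\zeta\|/L$. Both laws satisfy (4.3) with $\kappa=\eta L$. Writing $\theta-m_S=(\theta-\theta_S^+)+(\theta_S^+-\theta_S)+(\theta_S-m_S)$, we obtain

$$\mathbb E_t\|\theta-m_S\|^2\le\frac{12p_0}{\eta L}+\frac{3U}{4L^2}\max_S\|P_SZ\|^2.$$

Since $\mathbb Ee^{\|P_SZ\|^2/4}\le2^{p_0/2}$, the maximum has expectation at most $4\log M+2p_0$. The last term in (4.5) is therefore at most $C(\log M+p_0/\eta)$.

**Step 4: the choice of $\eta$.** Take $C_0=\max(1/\eta_0,\,2C_1/U)$. Then $\eta\le\eta_0$ and $\eta\le L\varphi_s/U$, so

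$$\frac{U+2C_1\eta}{L\varphi_s}\le\frac U{L\varphi_s}+\frac{2C_1}U\le\frac1\eta.$$

After inserting (4.5) in (4.1), the coefficient of $\mathbb EV_t$ is $(\eta U+2C_1\eta^2-L\varphi_s)/2\le0$. With (4.4), this leaves

$$\mathbb E\,\mathcal E(\hat\beta)\le\frac{\log M+p_0}\eta+C\Big(\log M+\frac{p_0}\eta\Big).$$

Substituting the value of $1/\eta$ proves the theorem. ∎

### 4.3. Proof of Theorem 2

The design places the fitted parameters where the variance is smallest and the true parameters where it is largest. It also forces the coefficients within each block to sum to nearly one.

**One block.** Fix $m\ge2$, an interior point $\tau$ of $\Theta$, and numbers $h,w,\gamma>0$. We shall choose an interior point $\alpha\ne0$ of $\Theta$, then an integer $r$, then an integer $Q$. Put $d=(2r)^{-1/2}$. For $\beta\in\mathbb R^m$, let $z=\sum_j\beta_j$. The true parameter $\theta^J$ is indexed by $J\in\{1,\dots,m\}$. There are two kinds of rows.

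- *Test rows.* For each $j$ and each sign, there are $r$ rows with $(X\beta)_i=\alpha z\pm wd\beta_j$. Their true mean is $b'(\tau)\pm hd\,\mathbf 1\{j=J\}$.
- *Anchor rows.* There are $Q$ rows with $(X\beta)_i=\alpha z$. Their true natural parameter is $\alpha$.

For large $r$, all true parameters lie in $\Theta$ and every basis vector $e_J$ lies in $\mathcal B$. Choose $\alpha$ with $b''(\alpha)$ so close to $L$ that, for all large $r$, we have $b''\le L+2\gamma/w^2$ on $[\alpha-wd,\alpha+wd]$.

Up to a constant, the test rows contribute to $\mathcal K(\theta^J\|X\beta)$ the amount

$$r\sum_j\big[b(\alpha z+wd\beta_j)+b(\alpha z-wd\beta_j)\big]-2rm\,b'(\tau)\alpha z-hw\beta_J.$$

For $\beta\in\mathcal B$, the first term is at least $2rm\,b(\alpha z)+Lw^2\|\beta\|^2/2$. At $\beta=e_J$, it is at most $2rm\,b(\alpha)+Lw^2/2+\gamma$. The anchor rows contribute at least $QL\alpha^2(z-1)^2/2$, and they contribute zero at $e_J$.

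Let $\Gamma_J(\beta)=\mathcal K(\theta^J\|X\beta)-\mathcal K(\theta^J\|Xe_J)$. Bounding $b(\alpha z)$ below by its tangent at $z=1$, we get

$$\Gamma_J(\beta)\ge hw(1-\beta_J)-\frac{Lw^2}2(1-\|\beta\|^2)-\gamma-A|z-1|+\frac{QL\alpha^2}2(z-1)^2, \tag{4.6}$$

where $A=2rm|\alpha|\,|b'(\alpha)-b'(\tau)|$ does not depend on $Q$.

Next, every $\beta\in\mathbb R^m$ satisfies

$$1-\|\beta\|^2\le\varphi(\|\beta\|_0)+2|z-1|-(\|\beta\|-1)_+^2.$$

For $\beta=0$, the right side is $3/2$. For $0<\|\beta\|\le1$, use $\|\beta\|^2\ge z^2/\|\beta\|_0$ and $z^2\ge1-2|z-1|$. For $\|\beta\|>1$, use $\|\beta\|^2\ge1+(\|\beta\|-1)^2$.

When $Q$ is large, the last term of (4.6) absorbs the terms in $|z-1|$ at a cost of at most $\gamma$. Hence, for all $\beta\in\mathcal B$,

$$\Gamma_J(\beta)\ge hw(1-\beta_J)-\frac{Lw^2}2\varphi(\|\beta\|_0)+\frac{Lw^2}2(\|\beta\|-1)_+^2-2\gamma. \tag{4.7}$$

**The index $J$ cannot be recovered.** Fix $\delta\in(0,1/3)$. Choose $\tau$ with $b''(\tau)\ge(1-\delta)U$, and set

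$$h^2=2b''(\tau)(1-3\delta)\log m,\qquad w=\frac h{L\varphi_s}.$$

Let $J$ be uniform, with posterior probability vector $\nu$. Let $\mathbb P_j$ be the law of the data given $J=j$, and $\mathbb P_0$ the law with no mean shifted. Put $\Lambda_j=d\mathbb P_j/d\mathbb P_0$.

By Taylor expansion, as $r\to\infty$ the mean and variance of $\log\Lambda_j$ under $\mathbb P_j$ tend to $h^2/(2b''(\tau))$ and $h^2/b''(\tau)$. For large $r$, they are at most $(1-2\delta)\log m$ and $2\log m$. Split according to whether $\Lambda_j>m^{1-\delta}$ and apply Chebyshev's inequality:

$$\mathbb E\|\nu\|^2=\frac1m\sum_j\mathbb E_j\nu_j\le\frac2{\delta^2\log m}+\frac{m^{1-\delta}}m\sum_j\mathbb E_0\nu_j=\frac2{\delta^2\log m}+m^{-\delta}=:\omega^2.$$

An aggregate is conditionally independent of $J$ given $Y$. Therefore

$$\mathbb E[\hat\beta_J\mid Y,\hat\beta]=\langle\nu,\hat\beta\rangle\le\|\nu\|+\|\nu\|(\|\hat\beta\|-1)_+.$$

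Insert this in (4.7) and minimize the resulting quadratic in $(\|\hat\beta\|-1)_+$. This yields

$$\mathbb E\,\Gamma_J(\hat\beta)\ge hw(1-\omega)-\frac{h^2\omega^2}{2L}-\frac{Lw^2}2\,\mathbb E\varphi(\|\hat\beta\|_0)-2\gamma. \tag{4.8}$$

**The full design.** Take $m=\lfloor p/p_0\rfloor$. Place $p_0$ copies of the block on the diagonal, add zero columns if needed, and draw the indices $J_1,\dots,J_{p_0}$ independently. The posterior of $J_g$ depends only on block $g$, so (4.8) holds for each block $\hat\beta^{(g)}$ of any aggregate.

The vector $(e_{J_1},\dots,e_{J_{p_0}})$ belongs to $\mathcal B(p_0)$. Thus $\mathcal E(\hat\beta)\ge\sum_g\Gamma_{J_g}(\hat\beta^{(g)})$. If $\hat\beta$ has mean size at most $s$, concavity and monotonicity of $\varphi$ give

$$\frac1{p_0}\sum_g\mathbb E\varphi(\|\hat\beta^{(g)}\|_0)\le\varphi_s.$$

Sum (4.8) over the blocks and substitute the value of $w$. Since $\gamma$ is arbitrary and $\varphi_s\le1$,

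$$\mathcal R(s)\ge(1-2\omega-\omega^2)\,\frac{p_0h^2}{2L\varphi_s}.$$

Here $h^2/2\ge(1-\delta)(1-3\delta)U\log m$, and $\omega\to0$ as $m\to\infty$ at a rate depending only on $\delta$. Renaming $\delta$ proves the theorem. ∎

### 4.4. Proof of Theorem 3

Start from the block of Section 4.3 with $m=2$ and $\gamma=1/2$. Fix $\tau$ and $\delta\in(0,1)$. As $r\to\infty$, the divergence between $\mathbb P_1$ and $\mathbb P_2$ tends to $h^2/b''(\tau)$. By Pinsker's inequality, we can fix $h>0$ so that their total variation distance is at most $\delta$ for all large $r$. This choice does not depend on $w$.

Now use $2p_0$ coefficients $\beta_{j,l}$, with $j\in\{1,2\}$ and $l\le p_0$, and let any remaining columns be zero. Put

$$u_j=\frac1{p_0}\sum_l\beta_{j,l},\qquad z=u_1+u_2.$$

Define the test and anchor rows as before, with $u$ in place of $\beta$. For each $(j,l)$ and each sign, add $Q$ rows with $(X\beta)_i=\alpha z\pm(\beta_{j,l}-u_j)$ and true parameter $\alpha$. The new rows contribute at least $QL\sum_{j,l}(\beta_{j,l}-u_j)^2$ to the loss. They contribute zero for the $p_0$-sparse vector $\beta_{j,l}=\mathbf 1\{j=J\}$, which has $u=e_J$.

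Suppose $\beta\in\mathcal B$ and $\|\beta\|_0<2p_0$. Let $I=I(\beta)$ be the smallest $j$ for which some $\beta_{j,l}$ vanishes. Then $\mathcal E(\beta)$ is at least the right side of (4.6), evaluated at $u$, plus $QLu_I^2$.

Put $\chi=|z-1|+|u_I|$. The other coordinate of $u$ is within $\chi$ of $1$. Hence

$$1-\|u\|^2\le2\chi,\qquad1-u_J\ge\mathbf 1\{J=I\}-\chi.$$

For large $Q$, the two quadratic terms absorb all terms linear in $\chi$ at a cost of at most $1/2$. So

$$\mathcal E(\beta)\ge hw\,\mathbf 1\{J=I(\beta)\}-1\qquad\text{whenever }\|\beta\|_0<2p_0. \tag{4.9}$$

Let $E_j=\{\|\hat\beta\|_0<2p_0,\ I(\hat\beta)=j\}$. By the total variation bound,

$$\mathbb P_1(E_1)+\mathbb P_2(E_2)\ge\mathbb P_1(\|\hat\beta\|_0<2p_0)-\delta.$$

In case (a), the right side equals $1-\delta$, and (4.9) holds almost surely. For one value of $J$, the excess risk is therefore at least $hw(1-\delta)/2-1$.

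In case (b), Markov's inequality bounds the right side below by $1-s/(2p_0)-\delta$. This exceeds $2\varepsilon$ when $\delta$ is small. For one value of $J$, we then have $\mathbb P_J(\mathcal E(\hat\beta)\ge hw-1)\ge\varepsilon$.

Since $w$ is arbitrary, both claims follow. ∎

### 4.5. Proof of Proposition 1

Write $\tilde\theta=X\tilde\beta$, $\check\theta=X\check\beta$ and $g=\ell_Y(\check\theta)-\ell_Y(\theta^*)$. The midpoint of $\tilde\beta$ and $\beta^*$ is feasible in the second maximization. So is the whole segment from $\tilde\beta$ to $\check\beta$. Strong concavity and $\ell_Y(\tilde\theta)\ge\ell_Y(\theta^*)$ give

$$g\ge\frac L8\|\tilde\theta-\theta^*\|^2,\qquad g\ge\frac L2\|\check\theta-\tilde\theta\|^2.$$

By the triangle inequality, $g\ge L\|\check\theta-\theta^*\|^2/18$. Let $P$ project onto the span of the columns in $\operatorname{supp}\beta^*\cup S\cup S'$, where $S,S'$ are sets of size $p_0$ that cover $\operatorname{supp}\check\beta$. Then

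$$\mathcal E(\check\beta)=\langle\xi,\check\theta-\theta^*\rangle-g\le\frac9{2L}\|P\xi\|^2.$$

The bound on $b''$ implies $\mathbb Ee^{\langle\lambda,\xi\rangle}\le e^{\bar U\|\lambda\|^2/2}$ for all $\lambda$. For each fixed $P$ and an independent standard Gaussian vector $Z$,

$$\mathbb Ee^{\|P\xi\|^2/(4\bar U)}=\mathbb Ee^{\langle PZ,\xi\rangle/\sqrt{2\bar U}}\le\mathbb Ee^{\|PZ\|^2/4}\le2^{3p_0/2}\le e^{2p_0}.$$

Markov's inequality and a union bound over the $M^2$ pairs $(S,S')$ finish the proof. ∎

### 4.6. Proof of Theorem 4

(a) In our normalization, $\xi\sim\mathcal N(0,UI_n)$ and $U=L$. Since the prior is fixed, Gaussian integration by parts gives $\mathbb E\langle\xi,\bar\theta_t\rangle=\eta Ut\,\mathbb EV_t$. With $\eta=\varphi_s$, the integral in (4.1) vanishes, and the equality case of Lemma 1 proves the identity. The upper bound follows from the Donsker–Varadhan inequality $\log\int e^fd\pi\ge\int f\,d\rho-\mathcal K(\rho\|\pi)$.

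(b) Rescale so that $\sigma=1$, and split the observation by adding noise, as in Nemirovski (2000). For $c>0$ and an independent standard Gaussian vector $Z'$, put $Y'=Y+cZ'$ and $Y''=Y-Z'/c$. These vectors are independent, with mean $\theta^0$ and coordinate variances $1+c^2$ and $1+c^{-2}$.

Let $\hat\theta_S$ be the projection of $Y'$ onto $C_S$. If $\theta^*\in C_S$, the projection inequality gives

$$\|\hat\theta_S-\theta^0\|^2-\|\theta^*-\theta^0\|^2\le2\langle Y'-\theta^0,\hat\theta_S-\theta^*\rangle-\|\hat\theta_S-\theta^*\|^2\le\|P_S(Y'-\theta^0)\|^2.$$

The right side has mean at most $(1+c^2)p_0$. Conditionally on $Y'$, apply (a) to the data $Y''$, with the uniform prior on the points $\hat\theta_S$. This prior is supported on $\mathcal B(p_0)$, so the size constraints hold, and

$$\mathbb E\,\mathcal E(\hat\beta)\le(1+c^2)\frac{p_0}2+(1+c^{-2})\frac{\log M}{\varphi_s}.$$

Minimizing over $c$ gives the claim. ∎
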